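# Distributionally Robust Risk Optimization with an Unknown Ambiguity Set and a Characterization of Shortfall Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributionally robust model needs an ambiguity set, but the set cannot in general be estimated when the distribution moves within it over time. We ask whether the robust optimal value can be earned without knowing the set. In each of $N$ periods a decision maker selects, possibly at random, one of $n$ decisions and then sees the bounded losses of all of them. Nature selects the distributions from a hidden convex set. We study the expected excess of the risk of the realized losses over the robust (max–min) value of that set, and classify all law-invariant convex risk measures by its minimax behaviour. For utility-based shortfall risk the excess is $O(\sqrt{\log n/N})$, and the same scheme has a dimension-free $N^{-1/2}$ rate for bounded convex Lipschitz costs. For every other continuous measure that is invariant under randomization, the excess tends to zero, but on some loss range it is at least of order $N^{-4/9}$ with only four decisions. For all remaining measures, including conditional value at risk, there is a loss range on which it does not tend to zero with two decisions. Thus the root-$N$ rate characterizes shortfall risk. For a nondegenerate maximum of $J$ shortfall risks and $n=N$, the rate is $N^{-1/\min\{J+1,4\}}$ up to logarithmic factors.

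**keywords** shortfall risk, unknown ambiguity set, invariance under randomization, Kantorovich metric, approachability, minimax rates

## 1 Introduction

A law-invariant convex risk measure assigns a number $\rho(Z)$ to each bounded random loss $Z$ on an atomless probability space. This number is increasing and convex in $Z$, satisfies $\rho(Z+t)=\rho(Z)+t$, and depends only on the distribution $\mu$ of $Z$. We write $\rho(Z)$ and $\rho(\mu)$ interchangeably. Two standard examples are conditional value at risk (CVaR) and the utility-based shortfall risk of Föllmer and Schied [11],

$$\text{(SR)}\qquad \mathrm{SR}_{l,\lambda}(\mu):=\inf\Big\{t\in\mathbb R:\int l(z-t)\,\mu(dz)\le\lambda\Big\}.\tag{1.1}$$

Here $l:\mathbb R\to\mathbb R$ is convex, nondecreasing and non-constant, and $\lambda$ is interior to its range.

One of the reasons Guo and Xu [13] give for preferring SR to CVaR is *invariance under randomization*: a mixture of acceptable distributions is acceptable. Equivalently,

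$$\rho(w\mu+(1-w)\mu')\le\max\{\rho(\mu),\rho(\mu')\},\qquad w\in[0,1].\tag{1.2}$$

Writing $\mu(x,P)$ for the loss distribution of decision $x$ under $P$, their model is

$$\text{(DRSRP)}\qquad\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathrm{SR}_{l,\lambda}(\mu(x,P)).\tag{1.3}$$

They construct $\mathcal P$ in four ways and bound the error of the optimal value by a multiple of the error of $\mathcal P$. Their statistical guarantees use iid samples, either from the true distribution or from each component of a mixture.

Suppose instead that the distribution changes within $\mathcal P$ at unannounced times. Then one trajectory does not identify $\mathcal P$, and no approximation of $\mathcal P$ is available. We show that the optimal value of (DRSRP) can still be earned at the rate $N^{-1/2}$ by revising the decision as the data arrive. We then determine the risk measures for which this is possible.

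The closest earlier work concerns *opportunistic approachability*, a refinement of Blackwell's theory [4] due to Bernstein, Mannor and Shimkin [1]. There a player exploits an unknown restriction on the opponent. Marinov et al. [17] recently obtained the rates $N^{-1/4}$ and $N^{-1/3}$ in general, and $N^{-1/2}$ for scalar payoffs or an opponent with at most two dimensions. They left the lower bound open. In their model the restriction concerns the opponent's observed actions, whereas here it concerns unobserved distributions. Moreover, SR is not a scalar linear payoff, because the relevant level $t$ in (1.1) is unknown.

Bilodeau, Negrea and Roy [3] treat a hidden convex set of distributions under expected loss. Cassel, Mannor and Zeevi [5] evaluate policies by the risk of realized losses, with iid data. Impossibility results for other nonlinear criteria, against the best decision in hindsight, appear in [9, 16]. Weber [18] and Delbaen et al. [8] characterize SR axiomatically.

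Our contributions are as follows. Losses are bounded throughout, and the full outcome is observed after each period.

- We give a scheme that attains the value of (DRSRP) at the optimal rate $N^{-1/2}$ for all ambiguity sets at once (Theorem 3.1). It applies to finitely many decisions and to convex Lipschitz costs. The bound has no logarithmic factor in $N$ and does not involve the complexity of $\mathcal P$.

- For finitely many decisions with randomization, we prove that no other law-invariant convex risk measure has this rate on all loss ranges. The robust value is attainable at some rate exactly when the measure is continuous and satisfies (1.2). Unless it is an SR, the rate is no better than $N^{-4/9}$ (Theorem 2.1). When $\mathcal P$ is known, every Lipschitz measure satisfying (1.2) has the rate $N^{-1/2}$, so the slowdown is caused by not knowing $\mathcal P$.

- In the same setting with $n=N$ decisions, we find the exponent $1/\min\{J+1,4\}$ for nondegenerate maxima of $J$ shortfall risks (Theorem 4.2). These are preference robust measures of the kind studied by Delage, Guo and Xu [7].

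For a compact interval $I$, let $\mathscr P(I)$ be the set of distributions on $I$. The Kantorovich metric $\mathsf{dl}_K$ is the $L^1$ distance between distribution functions, and also between quantile functions. We call $\rho$ *continuous* (*Lipschitz*) if it is so under $\mathsf{dl}_K$ on every $\mathscr P(I)$. By compactness, a continuous $\rho$ has a concave nondecreasing modulus of continuity $\omega$ on each $\mathscr P(I)$. We write $\delta_z$ for a point mass, $|d|$ for the variation measure of a signed measure $d$, and $[r]_+:=\max\{r,0\}$. "Risk measure" always means law-invariant convex risk measure. Adding a constant to $\rho$ affects none of our results, so we may assume $\rho(\delta_0)=0$.

## 2 Properties of the sequential model

### 2.1 The model

A decision $x$ in a compact convex set $X$ and an outcome $\xi\in\Xi$ determine a loss distribution $\mu(x,\xi)\in\mathscr P([0,B])$. Put $\mu(x,P):=\int\mu(x,\xi)P(d\xi)$. We use two specifications.

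- *Finite model.* There are $n\ge2$ decisions, $X$ is the simplex of lotteries over them, $\Xi=[0,B]^n$ and $\mu(x,\xi)=\sum_ix_i\delta_{\xi_i}$.
- *Convex model.* $X$ lies in a Euclidean space and $\mu(x,\xi)=\delta_{c(x,\xi)}$. The cost $c$ takes values in $[0,B]$, is convex and uniformly Lipschitz in $x$, and is measurable in $\xi$.

Let $\mathcal P$ be a nonempty convex set of distributions on $\Xi$. In period $s=1,\dots,N$ the decision maker chooses $x_s\in X$, and nature simultaneously chooses $P_s\in\mathcal P$. Each may use the past and private randomization. Then $\xi^s$ is drawn from $P_s$ and the loss $z_s$ from $\mu(x_s,\xi^s)$. The decision maker knows $N$ and sees $\xi^s$, but never sees $P_s$. Performance is measured by $\rho(\hat\mu_N)$, where $\hat\mu_N:=\frac1N\sum_s\delta_{z_s}$.

The robust values are

$$\vartheta(\mathcal P):=\sup_{P\in\mathcal P}\inf_{x\in X}\rho(\mu(x,P))\ \le\ \bar\vartheta(\mathcal P):=\inf_{x\in X}\sup_{P\in\mathcal P}\rho(\mu(x,P)).\tag{2.4}$$

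For SR both equal the optimal value of (DRSRP), see Theorem 3.1. In the finite model, define

$$\mathcal E_\rho(N,n,B):=\inf_{\text{policy}}\ \sup_{\mathcal P}\ \sup_{\text{nature}}\ \mathbb E\big[\rho(\hat\mu_N)-\vartheta(\mathcal P)\big]_+ .\tag{2.5}$$

The policy cannot depend on $\mathcal P$. Since decisions may be duplicated, $\mathcal E_\rho$ is nondecreasing in $n$. By translation invariance, $[0,B]$ may be replaced by any interval of length $B$.

### 2.2 Auxiliary results

We use four known facts.

(F1) A continuous risk measure is monotone in the increasing convex order [12, Corollary 4.65]. In this order $\mu$ is below $\mu'$ if and only if their quantile functions satisfy $\int_\alpha^1q_\mu\le\int_\alpha^1q_{\mu'}$ for all $\alpha\in[0,1]$ [12, Theorem 2.57].

(F2) If $f$ is convex and continuous in $x\in X$ and affine in $P\in\mathcal P$, then $\min_x\sup_Pf=\sup_P\min_xf$ [10].

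(F3) For $n$ decisions with losses in an interval of length one, the exponential weights algorithm has regret at most $2\sqrt{m\log n}$ after any number $m$ of rounds [6, Theorem 2.3]. Regret is the cumulative loss of the chosen points $x_s$ minus that of the best fixed point.

(F4) For convex $L$-Lipschitz losses on a closed convex set of diameter $D$ in a Hilbert space, online gradient descent has regret at most $\frac32LD\sqrt m$ after any $m$ rounds [14, Theorem 3.1].

Put $\tilde\mu_N:=\frac1N\sum_s\mu(x_s,\xi^s)$ and $\bar\mu_N:=\frac1N\sum_s\mu(x_s,P_s)$.

**Lemma 2.1** *For all strategies,*

$$\mathbb E\,\mathsf{dl}_K(\hat\mu_N,\tilde\mu_N)\le\frac B{2\sqrt N},\qquad\mathbb E\,\mathsf{dl}_K(\hat\mu_N,\bar\mu_N)\le\frac B{2\sqrt N}.\tag{2.6}$$

*If $\rho$ is continuous, $\mu,\mu'\in\mathscr P([0,B])$ and $\mu'(\{B\})\ge p>0$, then*

$$\rho(\mu)\le\rho(\mu')+\mathsf{dl}_K(\mu,\mu')/p.\tag{2.7}$$

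**Proof.** At each $z$, the difference of the distribution functions in (2.6) is an average of $N$ martingale differences of variance at most $1/4$. Integration over $z$ gives (2.6).

Next, $\int_\alpha^1(q_\mu-q_{\mu'})$ is nonpositive when $1-\alpha\le p$, and is always at most $\mathsf{dl}_K(\mu,\mu')$. It is therefore at most $(1-\alpha)\mathsf{dl}_K(\mu,\mu')/p$, and (2.7) follows from (F1). □

**Lemma 2.2** *Let $\rho=\max_{j\le J}\mathrm{SR}_{l_j,0}$ with $\rho(\delta_0)=0$. Let $a:=\frac12\min_j|l_j(-1)|$. Let $b$ bound both $|l_j|$ on $[-2,1]$ and the Lipschitz constant of $l_j$ on $(-\infty,1]$, for all $j$. Then $0<2a\le b$. Every mixture $G$ of the functions $t\mapsto l_j(z-t)$, $j\le J$, $z\in[0,1]$, is nonincreasing and $b$-Lipschitz on $[0,\infty)$, and satisfies $G(1)\le0$ and*

$$G(t+u)\le[G(t)]_+-au\qquad(0\le t\le t+u\le2).\tag{2.8}$$

*Moreover, $\rho$ is $(b/a)$-Lipschitz on $\mathscr P([0,1])$.*

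**Proof.** We have $l_j(0)\le0$. A convex nondecreasing function that takes negative values cannot vanish on an interval, so $l_j(-1)<0$. Thus $G$ is convex with $G(2)\le-2a$, and interpolation between $t$ and $2$ gives (2.8). The other properties of $G$ are immediate.

If $t=\rho(\mu)$, then $\int l_j(z-t)\mu'(dz)\le b\,\mathsf{dl}_K(\mu,\mu')$ for all $j$. Together with (2.8) and $\rho(\mu')\le1$, this gives $\rho(\mu')\le t+(b/a)\mathsf{dl}_K(\mu,\mu')$. □

By rescaling, every finite maximum of shortfall risks is Lipschitz. It clearly satisfies (1.2).

The next statement is a form of Weber's theorem [18, 8]. We prove the version we need.

**Proposition 2.1** *Let $\rho$ be a continuous risk measure. If $\{\mu:\rho(\mu)\le0\}$ and $\{\mu:\rho(\mu)>0\}$ are both convex, then $\rho$ is an SR.*

**Proof.** Let $F\supset\{-1,1\}$ be finite. The two sets partition the simplex of distributions on $F$. The first is closed, and they contain neighbourhoods of $\delta_{-1}$ and $\delta_1$ respectively. By separation, the first set equals $\{\mu:\int l_F\,d\mu\le0\}$ for a function $l_F$ with $l_F(-1)<0<l_F(1)$.

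The separating hyperplane meets the interior of the simplex, so $l_F$ is unique once we require $l_F(1)=1$. The functions $l_F$ are therefore restrictions of one function $l:\mathbb R\to\mathbb R$.

Let $\mu$ be below $\mu'$ in the increasing convex order, both finitely supported. For small $w>0$ there is a distribution $\nu$ on $\{-1,1\}$ with $\int l\,d(w\mu'+(1-w)\nu)=0$. By (F1), $w\mu+(1-w)\nu$ has nonpositive risk, whence $\int l\,d\mu\le\int l\,d\mu'$. Thus $l$ is nondecreasing and convex.

Translation invariance gives $\rho=\mathrm{SR}_{l,0}$ on finitely supported distributions, and continuity extends the equality. □

### 2.3 The benchmark and the classification

Under (1.2), $\vartheta(\mathcal P)$ is exactly what a decision maker who knows $\mathcal P$ can guarantee. The argument is Blackwell's [4].

**Proposition 2.2** *Consider the finite model, with $\rho$ continuous and satisfying (1.2). There is a policy depending on $\mathcal P$ with $\mathbb E[\rho(\hat\mu_N)-\vartheta(\mathcal P)]_+\le\omega(B/\sqrt N)$ against every strategy of nature. Conversely, every policy has $\sup_{\rm nature}\mathbb E\rho(\hat\mu_N)\ge\vartheta(\mathcal P)-\omega(B/\sqrt N)$.*

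**Proof.** Identify each distribution with its survival function in $L^2([0,B],dz/B)$. Then $\mathscr P([0,B])$ has diameter one and $\mathsf{dl}_K(\mu,\mu')\le B\|\mu-\mu'\|$. The set $A:=\{\mu\in\mathscr P([0,B]):\rho(\mu)\le\vartheta(\mathcal P)\}$ is compact and convex.

Let $\nu$ be the projection of $\hat\mu_s$ on $A$, and put $h:=\hat\mu_s-\nu$. For each $P\in\mathcal P$ some $\mu(x,P)$ belongs to $A$. By (F2), there is therefore an $x_{s+1}$ with $\langle h,\mu(x_{s+1},P)-\nu\rangle\le0$ for all $P\in\mathcal P$. With this choice, $s^2\,\mathbb E\,\mathrm{dist}(\hat\mu_s,A)^2$ grows by at most one per period. The first claim follows from the concavity of $\omega$.

If nature always uses $P$, then $\bar\mu_N=\mu(\frac1N\sum_sx_s,P)$. The second claim follows from (2.6). □

We can now state the main result. It is proved in Sections 3 and 4.

**Theorem 2.1 (Classification)** *Every law-invariant convex risk measure $\rho$ falls into exactly one of the following cases. The constants $c,C>0$ depend only on $\rho$ and $B$.*

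*(i) $\rho$ is an SR. Then for all $B$, $n$ and $N$,*
$$cN^{-1/2}\le\mathcal E_\rho(N,n,B)\le C\sqrt{\log n/N}.$$

*(ii) $\rho$ is continuous and satisfies (1.2), but is not an SR. Then $\mathcal E_\rho(N,n,B)\to0$ as $N\to\infty$ for all $B$ and $n$, and $\mathcal E_\rho(N,n,B)\le C(\log n/N)^{1/4}$ if $\rho$ is Lipschitz. For some $B$ and all large $N$,*
$$\mathcal E_\rho(N,4,B)\ge cN^{-4/9},\qquad\mathcal E_\rho(N,N,B)\ge cN^{-2/5}.$$

*(iii) $\rho$ is discontinuous or violates (1.2). Then $\liminf_N\mathcal E_\rho(N,2,B)>0$ for some $B$, even if $\vartheta$ is replaced by $\bar\vartheta$ in (2.5).*

In particular, $\rho$ is an SR if and only if $\mathcal E_\rho(N,4,B)=O(N^{-1/2})$ for every $B$.

## 3 Attaining the robust value without the ambiguity set

Replacing $\rho(Z)$ by $\rho(BZ)/B$, we take $B=1$ in this section. We abbreviate $\vartheta(\mathcal P)$ to $\vartheta$.

### 3.1 Shortfall risk

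**Assumption 3.1** *There is $\Gamma\ge1$ with the following property. For every convex nondecreasing $b$-Lipschitz function $\ell$ on $[0,1]$, some online algorithm has regret at most $b\Gamma\sqrt m$ for the losses $x\mapsto\int\ell\,d\mu(x,\xi^s)$, after any $m$ rounds of any sequence. We call it the base algorithm.*

By (F3), $\Gamma=2\sqrt{\log n}$ works in the finite model. By (F4), $\Gamma=\max\{1,\frac32LD\}$ works in the convex model, where $L$ is the Lipschitz constant of $c(\cdot,\xi)$ and $D$ is the diameter of $X$.

For later use we allow $\rho$ to be a maximum of $J$ shortfall risks, with $a$ and $b$ as in Lemma 2.2. Let $g=(g_1,\dots,g_J)$, where
$$g_j(x,\xi,t):=\int l_j(z-t)\,\mu(x,\xi)(dz).$$

If $\vartheta$ were known and $J=1$, we could run the base algorithm on $g(\cdot,\xi^s,\vartheta)$. We instead approach this level from below. Each failed level incurs a cost, but time spent below $\vartheta$ builds a reserve that pays for it.

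**The level scheme.** Fix $K\ge4b$, let $\psi(m):=K(mN)^{1/4}$, and set $t_1:=0$. In phase $k$, start a fresh subroutine at level $t_k$. The phase is *completed* as soon as the set $I_k$ of its periods satisfies
$$\max_j\sum_{s\in I_k}g_j(x_s,\xi^s,t_k)>\psi(m_k),\qquad m_k:=|I_k|.$$
The next level is

$$t_{k+1}:=t_k+\frac{\psi(m_k)}{2bm_k}.\tag{3.9}$$

The subroutine is compared with functions $h_s(t)=\theta_s^Tg(x_s^*,\xi^s,t)$, where $\theta_s$ is a probability vector and $x_s^*\in X$. We require that in every phase

$$\max_j\sum_{s\in I_k}g_j(x_s,\xi^s,t_k)\le\sum_{s\in I_k}h_s(t_k)+\tfrac14\psi(m_k).\tag{3.10}$$

The first estimate is deterministic.

**Lemma 3.1** *Suppose that (3.10) holds, and that $\tau\in[0,1]$ satisfies $\sum_{s\in I_k}h_s(\tau)\le\frac14\psi(m_k)$ for every phase. Then*
$$\rho(\tilde\mu_N)\le\tau+y,\qquad y:=48\,(b/a)^{3/4}\frac K{a\sqrt N}.$$

**Proof.** We may assume $y\le1$. For a completed phase, (3.10) gives $\sum_{I_k}h_s(t_k)>\frac34\psi(m_k)$. Since $h_s$ is $b$-Lipschitz, (3.9) gives $\sum_{I_k}h_s(t_{k+1})>\frac14\psi(m_k)$. Hence $t_{k+1}<\tau$, and all the numbers $u_k:=\tau+y-t_k$ are at least $y$.

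Fix $j$. In every phase, $\sum_{I_k}g_j(x_s,\xi^s,t_k)\le\psi(m_k)+b\le2\psi(m_k)$. Applying (2.8) to each phase, we obtain
$$\sum_{s=1}^Ng_j(x_s,\xi^s,\tau+y)\le\sum_k\big(2\psi(m_k)-au_km_k\big)\le-\frac{ayN}2+\sum_k\Big[2\psi(m_k)-\frac{au_km_k}2\Big]_+ .$$

An uncompleted last phase contributes at most $2K\sqrt N$ to the final sum. A completed phase contributes only if $m_k<(4K/(au_k))^{4/3}N^{1/3}$. In that case, (3.9) bounds its contribution by
$$2\psi(m_k)=4bm_k(u_k-u_{k+1})\le4b(4K/a)^{4/3}N^{1/3}\int_{u_{k+1}}^{u_k}u^{-4/3}du .$$
The intervals of integration do not overlap and lie in $[y,\infty)$. The completed phases therefore contribute at most
$$12b(4K/a)^{4/3}(N/y)^{1/3}\le21(b/a)^{3/4}K\sqrt N .$$
Since $ayN/2=24(b/a)^{3/4}K\sqrt N$, we get $\sum_sg_j(x_s,\xi^s,\tau+y)\le0$ for every $j$, which is the claim. □

**Lemma 3.2** *Suppose that (3.10) holds, that $(\theta_s,x_s^*)$ is determined before $\xi^s$ is drawn, and that $\mathbb E_P[\theta_s^Tg(x_s^*,\xi,\vartheta)]\le0$ for all $P\in\mathcal P$. Then, for an absolute constant $C$,*
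$$\mathbb E[\rho(\hat\mu_N)-\vartheta]_+\le C(b/a)^{3/4}\frac K{a\sqrt N}.$$

**Proof.** For an interval $I$ of periods, let $M(I)$ be the sum over $I$ of $h_s(\vartheta)$ minus its conditional mean. These martingale differences are bounded by $2b$, and $\sum_Ih_s(\vartheta)\le M(I)$. Put
$$S:=\max_I\frac{[M(I)-b(|I|N)^{1/4}]_+}{|I|}.$$
By (2.8) and $h_s(1)\le0$, the number $\tau:=\min\{1,\vartheta+S/a\}$ is admissible in Lemma 3.1.

To bound $\mathbb ES$, let $m\le N$ be a power of two. Every $I$ with $m\le|I|<2m$ lies in one of at most $2N/m$ fixed blocks of length at most $3m$. Let $Y$ be the largest value of $|M(I)|$ within one block. The inequalities of Doob and Azuma give $\mathbb EY^8\le Cb^8m^4$. Since $[Y-r]_+\le Y^8/r^7$ for $r>0$,
$$\mathbb ES\le\sum_m\frac{2N}m\cdot\frac1m\cdot\frac{Cb\,m^4}{(mN)^{7/4}}=2CbN^{-3/4}\sum_mm^{1/4}\le\frac{C'b}{\sqrt N}.$$
Finally, pass from $\tilde\mu_N$ to $\hat\mu_N$ using (2.6) and Lemma 2.2. □

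**Theorem 3.1 (Root-$N$ rate for shortfall risk)** *Let $\rho$ be an SR, and consider either model under Assumption 3.1. Run the level scheme with $K=4b\Gamma$, using as subroutine the base algorithm for $g(\cdot,\xi^s,t_k)$. Then $\vartheta(\mathcal P)=\bar\vartheta(\mathcal P)$ for every convex $\mathcal P$, and against every strategy of nature*

$$\mathbb E[\rho(\hat\mu_N)-\vartheta(\mathcal P)]_+\le C(b/a)^{7/4}\,\Gamma/\sqrt N,\tag{3.11}$$

*where $C$ is an absolute constant. The order in $N$ cannot be improved, even if $\mathcal P$ is known.*

**Proof.** For each $P\in\mathcal P$ we have $\min_x\mathbb E_Pg(x,\xi,\vartheta)\le0$. By (F2), a single $x^*$ satisfies $\mathbb E_Pg(x^*,\xi,\vartheta)\le0$ for all $P\in\mathcal P$. Hence $\bar\vartheta=\vartheta$. With $x_s^*:=x^*$, condition (3.10) holds because $b\Gamma\sqrt m\le\psi(m)/4$. Lemma 3.2 gives (3.11).

For the last claim, let all decisions have the same loss, which is $0$ or $1$ with equal probability. If $\hat p$ is the frequency of $1$, then
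$$\int l(z-\vartheta)\hat\mu_N(dz)=(\hat p-\tfrac12)\big(l(1-\vartheta)-l(-\vartheta)\big).$$
The second factor is positive, since otherwise $l$ would vanish on an interval. Thus $[\rho(\hat\mu_N)-\vartheta]_+\ge c[\hat p-\frac12]_+$, and the right side has mean of order $N^{-1/2}$. □

**Remark 3.1** (i) By (1.2), the value of (DRSRP) is unchanged when $\mathcal P$ is replaced by its convex hull. So (3.11) holds for arbitrary $\mathcal P$, with $\bar\vartheta(\mathcal P)$ as benchmark.

(ii) Lemma 3.1 gives a guarantee with no probabilistic assumption. Suppose $\tau\in[0,1]$ and every interval $I$ of periods admits a decision $x_I$ with $\sum_Ig(x_I,\xi^s,\tau)\le b\Gamma(|I|N)^{1/4}$. Then $\rho(\tilde\mu_N)\le\tau+192(b/a)^{7/4}\Gamma/\sqrt N$.

### 3.2 Maximum of several shortfall risks

**Theorem 3.2** *Let $\rho$ be a maximum of $J$ shortfall risks, and consider either model under Assumption 3.1. There is a policy, independent of $\mathcal P$, with $\mathbb E[\rho(\hat\mu_N)-\vartheta]_+\le C_\rho(\Gamma^2/N)^{1/(J+1)}$.*

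**Proof.** We may assume $\Gamma^2\le N$. Let $M:=\lceil(N/\Gamma^2)^{1/(J+1)}\rceil$, and let $\Theta$ consist of the probability vectors in $\mathbb R^J$ with entries in $\frac1M\mathbb Z$. It has at most $(2M)^{J-1}$ points and approximates every probability vector within $J/M$ in $\ell_1$. By (F2), each $\theta\in\Theta$ has a decision $x^*(\theta)$ with $\sup_{P\in\mathcal P}\mathbb E_P[\theta^Tg(x^*(\theta),\xi,\vartheta)]\le0$.

The subroutine at level $t$ keeps one copy of the base algorithm for each $\theta\in\Theta$, with losses $\theta^Tg(\cdot,\xi^s,t)$. It also runs gradient ascent on the simplex with gains $\theta\mapsto\theta^Tg(x_s,\xi^s,t)$. In period $s$ it rounds the ascent iterate to $\theta_s\in\Theta$, and then consults and updates only the copy $\theta_s$.

Take $x_s^*:=x^*(\theta_s)$. After $m$ periods, the ascent regret, the rounding error and the regrets of the copies add up to at most
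$$3b\sqrt{Jm}+bJm/M+b\Gamma\sqrt{|\Theta|m}.$$
Hence (3.10) holds with $K:=4b\big(3\sqrt J+J\sqrt N/M+\Gamma(2M)^{(J-1)/2}\big)$. Lemma 3.2 completes the proof. □

### 3.3 Risk measures invariant under randomization

The next policy adapts the block schemes of [15, 17] and the response-based targets of [2].

**Theorem 3.3** *Let $\rho$ be continuous and satisfy (1.2), and let $\omega$ be its modulus on $\mathscr P([-1,1])$. If $\varepsilon:=(\log n/N)^{1/4}\le1$, then $\mathcal E_\rho(N,n,1)\le\omega(\omega(\varepsilon)+11\varepsilon)$.*

**Proof.** Use the Hilbert space of Proposition 2.2. Form $R:=\lfloor N/m\rfloor$ blocks of length $m:=\lceil\sqrt{N\log n}\rceil$, and act arbitrarily in the remaining periods.

Before block $r$, choose $h_r$ in the unit ball. Within the block, run exponential weights on the losses $\langle h_r,\mu(x,\xi^s)\rangle$, which lie in an interval of length one. Let $\mu_r$ be the block average of $\mu(x_s,\xi^s)$, and let $\hat P_r$ be the empirical distribution of the outcomes in the block. Let $\nu_r$ minimize $\rho$ over $\{\mu(x,\hat P_r):x\in X\}$. By (F3), $\langle h_r,\mu_r-\nu_r\rangle\le2\varepsilon$.

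Choose the $h_r$ by gradient ascent with gains $\langle\cdot,\mu_r-\nu_r\rangle$. By (F4),
$$\Big\|\frac1R\sum_r(\mu_r-\nu_r)\Big\|\le2\varepsilon+3/\sqrt R\le8\varepsilon .$$
Allowing for the remaining periods and for (2.6), we get $\mathbb E\,\mathsf{dl}_K(\hat\mu_N,\frac1R\sum_r\nu_r)\le11\varepsilon$.

The block average $\bar P_r$ of the $P_s$ belongs to $\mathcal P$. Let $e_r$ be the largest Kantorovich distance between corresponding marginals of $\hat P_r$ and $\bar P_r$. Then $\rho(\nu_r)\le\vartheta+\omega(e_r)$. By the inequalities of Jensen and Azuma–Hoeffding, each of these $n$ distances has moment generating function at most $2e^{u^2/(8m)}$ at $u>0$. Therefore $\mathbb Ee_r\le\sqrt{\log(2n)/(2m)}\le\varepsilon$.

Shift each $\nu_r$ down by $[\rho(\nu_r)-\vartheta]_+$. By (1.2), the average of the shifted distributions has risk at most $\vartheta$. Its expected distance from $\hat\mu_N$ is at most $\omega(\varepsilon)+11\varepsilon$, and the concavity of $\omega$ gives the result. □

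## 4 Lower bounds

### 4.1 A corner of the acceptance set forces a slow rate

**Definition 4.1** Let $q\ge1$, $0<\Delta\le1/(2q)$ and $\eta\ge0$. We say that $\rho$ has a *$(q,\Delta,\eta)$-corner with constants $B,\pi,\kappa>0$* if the following holds, where $e:=\pi(\delta_B-\delta_0)$. There are $\nu\in\mathscr P([0,B])$ and signed measures $d_1,\dots,d_q$ of total mass zero such that $\sum_i|d_i|+2|e|\le\nu$, and the distributions $\nu(v,w):=\nu+\sum_iv_id_i+we$ satisfy

$$[\rho(\nu(v,w))-\rho(\nu)]_+\ge\kappa\,(w+\Delta\|v\|_1-\eta)\qquad\text{for }v\in[-1,1]^q,\ w\in[-1,1].\tag{4.12}$$

The construction can be read as a market in which $v$ is an inventory and $w$ is a cost. Each regime quotes a price and has a hidden sign, and a wrong guess of the sign costs $\varepsilon$. Against a known mixture of regimes, price differences yield a profit that pays for all wrong guesses. This keeps $\vartheta(\mathcal P)$ low. In the sequential problem the price is a martingale, so the expected profit disappears while the signs must still be learned.

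For an integer $m\ge1$, let $U:=\{k/m:k\in\mathbb Z,\ |k|\le m\}^q$. A *rule with margin $\gamma$* is a finite set $Y$ together with a map $\beta:Y\times U\to[-1,1]^q$ that has the following property. For each probability vector $\alpha$ on $U$, there are $u^*\in U$ and a convex combination $\bar\beta$ of the maps $\beta(y,\cdot)$ with

$$\sum_u\alpha_u\bar\beta(u)=0,\qquad\sum_u\alpha_u\,u^T\bar\beta(u)\ge\gamma(1-\alpha_{u^*}).\tag{4.13}$$

**Lemma 4.1** *(a) For $q=1$ there is a rule with $|Y|=2$ and $\gamma=1/(8m^2)$.*

*(b) For every $q$ there is a rule with $|Y|=(2m+2)^q$ and $\gamma=1/m$.*

**Proof.** Part (a). Take $Y=\{-1,1\}$ and $\beta(y,u)=(u-y)/2$. Let $\bar u$ be the mean of $\alpha$, let $\bar\beta(u)=(u-\bar u)/2$, and let $u^*$ be a grid point nearest to $\bar u$. The second sum in (4.13) is half the variance of $\alpha$, and every $u\ne u^*$ has $|u-\bar u|\ge1/(2m)$.

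Part (b). Let each $y_i$ range over $\pm(k-\frac12)/m$, $k=1,\dots,m+1$, and put $\beta_i(y,u)=\operatorname{sign}(u_i-y_i)$. Let $u_i^*$ be a grid median of $u_i$ under $\alpha$. Mixing the thresholds $u_i^*\pm1/(2m)$ gives $\bar\beta_i(u)=\operatorname{sign}(u_i-u_i^*)$ when $u_i\ne u_i^*$, and any prescribed value in $[-1,1]$ when $u_i=u_i^*$. Since $u_i^*$ is a median, this value can be chosen to make the first sum vanish. The second sum is then $\sum_u\alpha_u\|u-u^*\|_1\ge(1-\alpha_{u^*})/m$. □

**Proposition 4.1** *Let $\rho$ be continuous and have a $(q,\Delta,\eta)$-corner with constants $B,\pi,\kappa$. Let $(Y,\beta)$ be a rule with margin $\gamma$, and suppose that $R:=\lfloor m^2/(4q)\rfloor$ lies in $[1,N]$. Put*
$$\Lambda:=\sum_{r=1}^Rr^{-q/2},\qquad\varepsilon:=\min\Big\{\Delta\gamma,\sqrt{R/(8N\Lambda)}\Big\}.$$
*Then*

$$\mathcal E_\rho(N,2|Y|,B)\ge\kappa\Big(\frac\varepsilon8-\eta\Big)-\frac{2B}{\pi^2\sqrt N}.\tag{4.14}$$

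**Proof.** Note that $\pi\le1/4$ and $\varepsilon\le1/2$.

*Step 1: the regimes.* The decisions are the pairs $(y,\sigma)\in Y\times\{-1,1\}$. Fix signs $(\sigma_u)_{u\in U}$. For $u\in U$, define the distribution $P_u$ of the loss vector as follows. Draw $V\in\{0,1,-1\}$ with
$$\operatorname{Prob}(V=\sigma_u)=\pi(1-\varepsilon/2),\qquad\operatorname{Prob}(V=-\sigma_u)=\pi(1+\varepsilon/2).$$
If $V\ne0$, decision $(y,\sigma)$ loses $B$ when $\sigma=V$ and $0$ otherwise. If $V=0$, the losses are independent, and that of $(y,\sigma)$ has distribution
$$\frac{\nu\big(\beta(y,u),\,-\Delta u^T\beta(y,u)+\varepsilon/2\big)-|e|}{1-2\pi}.$$
This is a probability measure by Definition 4.1. Adding the two cases, the loss of $(y,\sigma)$ under $P_u$ has distribution

$$\nu\big(\beta(y,u),\ -\Delta u^T\beta(y,u)+\varepsilon\mathbb 1\{\sigma\ne\sigma_u\}\big).\tag{4.15}$$

The sign $\sigma_u$ enters $P_u$ only through the law of $V$. The Kullback–Leibler divergence between the two versions of $P_u$ is thus at most $\pi\varepsilon\log\frac{2+\varepsilon}{2-\varepsilon}\le\varepsilon^2/3$.

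*Step 2: the robust value.* Let $\mathcal P$ be the convex hull of the $P_u$. Given $P=\sum_u\alpha_uP_u$, randomize $y$ as in (4.13) and take $\sigma=\sigma_{u^*}$. By (4.15), the resulting distribution is $\nu(0,w)$ with $w\le(\varepsilon-\Delta\gamma)(1-\alpha_{u^*})\le0$. Monotonicity of $\rho$ gives $\vartheta(\mathcal P)\le\rho(\nu)$, whatever the signs.

*Step 3: nature's strategy.* Draw the signs independently and uniformly. Independently of them, let $W_0=0,W_1,\dots,W_{R-1}$ be a random walk whose coordinates make independent symmetric steps $\pm1/m$. Stop the walk when a coordinate reaches $\pm1$. Divide the periods into $R$ consecutive blocks of length at most $2N/R$, and use $P_{W_k}$ in block $k=0,\dots,R-1$. Write $u_s$ for the regime in period $s$. It suffices to bound the excess of an arbitrary policy on average over the signs.

Let $v_s$ be the mean of $\beta(y,u_s)$ under $x_s$, and let $p_s$ be the probability that $x_s$ gives to $\sigma\ne\sigma_{u_s}$. By (4.15), $\bar\mu_N=\nu(\bar v,\bar w)$, where
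$$\bar v=\frac1N\sum_sv_s,\qquad\bar w=\frac1N\sum_s(-\Delta u_s^Tv_s+\varepsilon p_s).$$
As $\|\bar v\|_1\ge W_{R-1}^T\bar v$,
$$\bar w+\Delta\|\bar v\|_1\ge\frac1N\sum_s\big(\Delta(W_{R-1}-u_s)^Tv_s+\varepsilon p_s\big).$$
The stopped walk is a martingale, and $v_s$ does not depend on its future steps. The first term of each summand therefore has mean zero. By (4.12),

$$\mathbb E[\rho(\bar\mu_N)-\rho(\nu)]_+\ge\kappa\Big(\frac\varepsilon N\sum_s\mathbb Ep_s-\eta\Big).\tag{4.16}$$

*Step 4: the signs are not learned.* By Kolmogorov's inequality, the walk is stopped with probability at most $qR/m^2\le1/4$. A simple random walk on $\mathbb Z$ is at its origin after $r$ steps with probability at most $(r+1)^{-1/2}$. For the unstopped walk, the number of $k'\le k$ with $W_{k'}=W_k$ therefore has mean at most $\Lambda$. It exceeds $4\Lambda$ with probability at most $1/4$.

Hence, for each $s$, with probability at least $1/2$ the regime $u_s$ was used in at most $8N\Lambda/R\le\varepsilon^{-2}$ earlier periods. Condition on such a walk and on all signs except $\sigma_{u_s}$. The two possible laws of the decision maker's history then have divergence at most $1/3$, by the chain rule and Step 1. By Pinsker's inequality their total variation distance is below $1/2$, so any guess of $\sigma_{u_s}$ is wrong with probability at least $1/4$. Thus $\mathbb Ep_s\ge1/8$.

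*Step 5: sampling error.* We have $\bar\mu_N(\{B\})\ge\pi$. By Chebyshev's inequality for martingales, $\hat\mu_N(\{B\})<\pi/2$ has probability at most $1/(\pi^2N)$. Lemma 2.1 gives
$$\mathbb E[\rho(\bar\mu_N)-\rho(\hat\mu_N)]_+\le\frac B{\pi\sqrt N}+\frac B{\pi^2N}\le\frac{2B}{\pi^2\sqrt N}.$$
Combining this with (4.16) and Steps 2 and 4 proves (4.14). □

### 4.2 Existence of corners

The acceptance set of a general risk measure may be smooth. We show that it still has approximate corners at every scale, unless the measure is an SR.

**Proposition 4.2** *Let $\rho$ be continuous and satisfy (1.2), and suppose that it is not an SR. There are $B,\pi,\kappa,C_0>0$ such that, for every $\Delta\in(0,\frac12]$, $\rho$ has a $(1,\Delta,C_0\Delta^2)$-corner with constants $B,\pi,\kappa$.*

**Proof.** By Proposition 2.1 there are $\mu_0,\mu_1$ such that some mixture $\mu_\alpha:=(1-\alpha)\mu_0+\alpha\mu_1$ has strictly smaller risk than both. After a translation they are supported in $[0,B-1]$ for some $B$. For $\alpha\in[0,1]$ and $|r|\le p$, define
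$$M(\alpha,r):=(1-2p)\mu_\alpha+(p+r)\delta_B+(p-r)\delta_0,\qquad\varphi(\alpha,r):=\rho(M(\alpha,r)).$$
Let $\omega$ be the modulus of $\rho$ on $\mathscr P([0,B+1])$. Fix $p\in(0,\frac14]$ so small that $\omega(2p)\le\frac12$ and
$$t_0:=\min_\alpha\varphi(\alpha,0)<\min\{\varphi(0,0),\varphi(1,0)\}.$$

*Step 1: growth in $r$.* We claim that

$$\varphi(\alpha,r+h)\ge\varphi(\alpha,r)+h/2\qquad(-p\le r\le r+h\le p).\tag{4.17}$$

Let $Z$ have distribution $M(\alpha,r)$, and let $F$ be the event that it is drawn from the component $\mu_\alpha$. On $F$, replace $Z$ by $B$ with independent probability $h/(1-2p)$. The new variable is stochastically below $M(\alpha,r+h)$, and its conditional mean given $(Z,\mathbb 1_F)$ is at least $Z+h\mathbb 1_F$. By (F1) and convexity,
$$\varphi(\alpha,r+h)\ge\rho(Z+h\mathbb 1_F)\ge\rho(Z)+h\big(\rho(Z)-\rho(Z-\mathbb 1_F)\big).$$
Also $\rho(Z-\mathbb 1_F)=\rho(Z+\mathbb 1_{F^c})-1\le\rho(Z)+\omega(2p)-1$. This proves (4.17).

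*Step 2: an approximate corner.* Fix $t$ with $t_0<t<\min\{t_0+p/2,\varphi(0,0),\varphi(1,0)\}$. Let $\mathcal K$ be the compact set $\{(\alpha,r):\varphi(\alpha,r)\le t\}$. By continuity and (4.17), the largest value $\bar r$ of $r$ on $\mathcal K$ lies in $(0,p)$. Choose $\zeta>0$ with
$$\zeta\le\min\{\bar r/4,(p-\bar r)/3\},\qquad\{\alpha:\varphi(\alpha,0)\le t\}\subset[\zeta,1-\zeta].$$

The function $H(\theta):=\max_{\mathcal K}(r-\theta\alpha)$ is convex, with slopes in $[-1,0]$. Consider its second differences $H(\theta+\Delta)-2H(\theta)+H(\theta-\Delta)$ at the points $\theta\in\Delta\mathbb Z$ with $|\theta|\le\bar r/2$. Their sum telescopes to at most $\Delta$, and there are at least $\bar r/(2\Delta)$ of them. At one such point $\theta_0$, the second difference is therefore at most $2\Delta^2/\bar r$.

Let $(\alpha_0,r_0)\in\mathcal K$ attain $H(\theta_0)$. Then $r_0\in[\bar r/2,\bar r]$, and so $\alpha_0\in[\zeta,1-\zeta]$ by (4.17). The two numbers $H(\theta_0\pm\Delta)-H(\theta_0)\pm\Delta\alpha_0$ are nonnegative and add up to the second difference. Each is thus at most $2\Delta^2/\bar r$, which gives

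$$\Phi(\alpha,r):=r-r_0-\theta_0(\alpha-\alpha_0)+\Delta|\alpha-\alpha_0|-2\Delta^2/\bar r\le0\quad\text{on }\mathcal K.\tag{4.18}$$

*Step 3: change of coordinates.* Put $\nu:=M(\alpha_0,r_0)$, $\pi:=\zeta$ and
$$d_1:=\zeta(1-2p)(\mu_1-\mu_0)+\zeta\theta_0(\delta_B-\delta_0).$$
The choice of $\zeta$ ensures $|d_1|+2|e|\le\nu$. For $|v|,|w|\le1$ we have $\nu(v,w)=M(\alpha,r)$ with $\alpha=\alpha_0+\zeta v$ and $r=r_0+\zeta\theta_0v+\zeta w\in[0,p]$. At this point,
$$\Phi(\alpha,r)=\zeta(w+\Delta|v|-C_0\Delta^2)\le p,\qquad C_0:=2/(\zeta\bar r).$$
If $0\le h<\Phi(\alpha,r)$, then $r-h\ge-p$, and (4.18) shows that $\varphi(\alpha,r-h)>t\ge\rho(\nu)$. By (4.17), $\varphi(\alpha,r)\ge\rho(\nu)+h/2$. Hence (4.12) holds with $\kappa=\zeta/2$. None of the constants depends on $\Delta$. □

**Theorem 4.1** *Under the assumptions of Proposition 4.2, there are $B,c>0$ such that $\mathcal E_\rho(N,4,B)\ge cN^{-4/9}$ and $\mathcal E_\rho(N,N,B)\ge cN^{-2/5}$ for all large $N$.*

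**Proof.** Apply Proposition 4.1 with $q=1$. Since $\Lambda\le2\sqrt R$, we have $\varepsilon\ge\min\{\Delta\gamma,c'\sqrt{m/N}\}$ for an absolute constant $c'>0$.

For rule (a) of Lemma 4.1, take $m=\lceil N^{1/9}\rceil$ and $\Delta=c_1N^{-2/9}$. Then
$$\varepsilon\ge\min\{c_1/32,c'\}N^{-4/9},\qquad\eta=C_0c_1^2N^{-4/9}.$$
For a small fixed $c_1>0$, the difference $\varepsilon/8-\eta$ is at least a positive multiple of $N^{-4/9}$. It dominates the last term of (4.14) for large $N$.

For rule (b), take $m=\lceil N^{1/5}\rceil$ and $\Delta=c_1N^{-1/5}$. The same calculation gives the order $N^{-2/5}$, and the number of decisions is $4m+4\le N$ for large $N$. □

Maxima of shortfall risks can have exact corners, and then the bounds match.

**Theorem 4.2** *Let $\rho=\max_{j\le J}\mathrm{SR}_{l_j,0}$ with $J\ge2$. Suppose that some finitely supported $\nu$ satisfies $\int l_j\,d\nu=0$ for all $j$, and that the $l_j$ are linearly independent on its support. Put $k:=\min\{J+1,4\}$. Then there are $B,c,C>0$ such that, for all large $N$,*
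$$c\,(N\log N)^{-1/k}\le\mathcal E_\rho(N,N,B)\le C(\log N/N)^{1/k}.$$
*The logarithm on the left can be omitted when $J\ne3$.*

**Proof.** The upper bound follows from Theorems 3.2 and 3.3.

For the lower bound, translate $\nu$ and the $l_j$ so that the extreme points of the support of $\nu$ are $0$ and $B$. This changes $\rho$ only by a constant. Choose $\pi$ with $4|e|\le\nu$. Each $l_j$ is nondecreasing and non-constant on the support, so we may scale it to have $\int l_j\,de=1$.

Let $q:=\min\{J-1,3\}$. Let $f_1,\dots,f_q$ be the unit vectors of $\mathbb R^q$, and put $f_j:=-(1,\dots,1)^T$ for $j>q$. Then $\max_jf_j^Tv\ge\|v\|_1/(2q+1)$.

By linear independence there are signed measures $d_i$ on the support of $\nu$ with $\int l_j\,dd_i=\zeta(f_j)_i$ for all $j$. Subtracting multiples of $\nu$ makes their masses zero. Scaling $\zeta$ down, we may assume $\zeta\le1$ and $\sum_i|d_i|\le\nu/2$. With $\Delta:=\zeta/(2q+1)$,
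$$\max_j\int l_j\,d\nu(v,w)\ge w+\Delta\|v\|_1 .$$
Since $\rho(\nu)\le0$ and the $l_j$ are Lipschitz on $(-\infty,B]$, this is a $(q,\Delta,0)$-corner.

Now use rule (b) in Proposition 4.1. For $q=1,2,3$, the number $\Lambda$ is $O(m)$, $O(\log m)$ and $O(1)$ respectively. Take $m$ of order $N^{1/3}$, $(N\log N)^{1/4}$ and $N^{1/4}$ respectively. In each case $\varepsilon$ is of order $1/m$, and $2(2m+2)^q\le N$ for large $N$. □

For example, the hypothesis holds for the entropic losses $l_j(z)=e^{jz}-\int e^{jz'}\nu(dz')$ with $\nu$ uniform on $J+1$ points, by the Vandermonde determinant.

### 4.3 Failure of convergence

The next result holds both in the finite model with two decisions and in the convex model with two assets, where $c(x,\xi)=x^T\xi$ on the simplex. In its second case nature has two scenarios with a common beginning, a device also used in [9, 16].

**Theorem 4.3** *Let $\rho$ be a risk measure that is discontinuous or violates (1.2). In either of these two models there are $B,c>0$ with the following property. For all large $N$ and every policy, some $\mathcal P$ and some strategy of nature give $\mathbb E\rho(\hat\mu_N)\ge\bar\vartheta(\mathcal P)+c$.*

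**Proof.** *Case 1: $\rho$ is discontinuous.* There are $B_0,\eta>0$ and variables $Z_k,Z_k'$ in $[0,B_0]$ with $\mathbb E|Z_k-Z_k'|\to0$ and $\rho(Z_k)\ge\rho(Z_k')+2\eta$. The events $F_k:=\{Z_k>Z_k'+\eta\}$ have probability tending to zero. Put $\theta:=\eta/(2B_0)<1$ and $B_1:=B_0/\theta$. Monotonicity and convexity give
$$\rho(Z_k')+\eta\le\rho(Z_k'+B_0\mathbb 1_{F_k})\le(1-\theta)\rho\Big(\frac{Z_k'}{1-\theta}\Big)+\theta\rho(B_1\mathbb 1_{F_k})\le\rho(Z_k')+\frac\eta2+\theta\rho(B_1\mathbb 1_{F_k}).$$
By monotonicity and law invariance, $\rho(B_1\mathbb 1_F)\ge B_0$ for every event $F$ of positive probability.

Let $\mathcal P$ consist of the point mass at $(0,2B_1)$, or of the point mass at $(2B_1,0)$. In both cases $\bar\vartheta=0$. In one of them the first loss is at least $B_1$ with probability at least $1/2$, and then $\mathbb E\rho(\hat\mu_N)\ge B_0/2$.

*Case 2: $\rho$ is continuous and violates (1.2).* Some mixture of two distributions $\mu_0,\mu_1$ has larger risk than both. After relabelling and shifting $\mu_1$ down slightly, we may assume $\gamma:=\rho(\mu_0)-\rho(\mu_1)>0$. Define
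$$\rho'(Z):=\max_{w\in[0,1]}\rho\big(w\operatorname{law}(Z)+(1-w)\mu_0\big).$$
This functional is Lipschitz in the supremum norm. If $Z_0,Z_1$ have distributions $\mu_0,\mu_1$, then $\rho'(Z_1)>\rho'(Z_0)$.

Let $Z(r):=(1-r)Z_1+rZ_0+k(r)$ for $r\in[0,1]$, where the constant $k(r)$ is chosen so that $\rho(Z(r))=\rho(Z_1)+\gamma r$. The functions $k$ and $\rho'(Z(\cdot))$ are Lipschitz, and $k(0)=k(1)=0$. Hence at some $r\in(0,1)$ both are differentiable and the second has a negative derivative.

At $Z:=Z(r)$, in the direction $D:=Z_0-Z_1+k'(r)$, the derivative of $\rho$ is $\gamma$ and that of $\rho'$ is negative. Put $Z':=Z+uD$ for a small $u>0$. By convexity of $\rho$, there are $\gamma_1,\gamma_2>0$ with

$$\rho((1-y)Z+yZ')\ge\rho(Z)+\gamma_1y\quad(0\le y\le1),\qquad\rho'(Z')=\rho'(Z)-\gamma_2.\tag{4.19}$$

Translate $Z$, $Z'$ and $Z_0$ by a common constant into some $[0,B]$. Let $P$ and $Q$ be the distributions of $(Z,Z')$ and $(Z_0,Z_0)$, and let $w$ attain $\rho'(Z)$. Consider two scenarios.

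- In the first, $\mathcal P=\{P\}$. The first decision shows that $\bar\vartheta\le\rho(Z)$.
- In the second, $\mathcal P$ is the segment $[P,Q]$, and nature switches from $P$ to $Q$ after $\lceil wN\rceil$ periods. The second decision shows that $\bar\vartheta\le\rho'(Z')$.

Let $y_s$ be the weight of the second decision in $x_s$. The variable $Y:=\frac1N\sum_{s\le\lceil wN\rceil}y_s$ has the same law in both scenarios.

In the first scenario, $\bar\mu_N$ dominates the law of $(1-\bar y)Z+\bar yZ'$ in the convex order, where $\bar y:=\frac1N\sum_sy_s\ge Y$. By (F1) and (4.19), $\rho(\bar\mu_N)-\bar\vartheta\ge\gamma_1Y$.

In the second scenario, $\bar\mu_N$ is within Kantorovich distance $B(Y+1/N)$ of $w\operatorname{law}(Z)+(1-w)\mu_0$. Hence $\rho(\bar\mu_N)-\bar\vartheta\ge\gamma_2-\omega(BY+B/N)$.

Choose $y_0>0$ with $\omega(2By_0)\le\gamma_2/2$. Use the first scenario if $\mathbb EY\ge y_0$ and the second otherwise. For $N\ge1/y_0$ this gives $\mathbb E\rho(\bar\mu_N)-\bar\vartheta\ge\min\{\gamma_1y_0,\gamma_2/2\}$. By (2.6), replacing $\bar\mu_N$ by $\hat\mu_N$ changes the left side by at most $\omega(B/\sqrt N)$. □

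**Proof of Theorem 2.1.** Every SR is continuous and satisfies (1.2), so the three cases are exclusive and exhaustive. Part (i) is Theorem 3.1. Part (ii) follows from Theorems 3.3 and 4.1. Part (iii) follows from Theorem 4.3 and (2.4). □

## 5 Application in portfolio optimization

Let $\xi\in[0,B]^n$ be the vector of losses of $n$ assets, after a translation if necessary. Let $X$ be the simplex of long-only portfolios and $c(x,\xi)=x^T\xi$, with rebalancing allowed in every period.

**Corollary 5.1** *For every SR there is a deterministic rebalancing policy with the following property. If the conditional distributions of the losses all belong to a set $\mathcal P$, then the expected excess of the realized shortfall risk over the optimal value of* (DRSRP) *for $\mathcal P$ is at most $C\sqrt{\log n/N}$. The constant $C$ depends only on $l$, $\lambda$ and $B$, and the policy does not depend on $\mathcal P$.*

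**Proof.** Rescale to $B=1$, and apply exponential weights to the subgradients of $x\mapsto\ell(x^T\xi^s)$, which can be chosen in $[0,b]^n$. By convexity and (F3), Assumption 3.1 holds with $\Gamma=2\sqrt{\log n}$. Theorem 3.1 and Remark 3.1(i) give the result. □

For the mixture model of [13, Section 3.4], the investor therefore needs to know neither the components, nor their number, nor the dates on which each one is in force. The following instance of Theorem 4.3 shows why CVaR admits no such policy.

**Example 5.1** Let $\rho$ be the mean of the worse half of the losses. A risky asset loses $2$ with probability $1/4$ and gains $1$ otherwise, so its risk is $1/2$. A second asset has zero loss for the first $N/3$ periods. Afterwards it either stays riskless or becomes identical to the risky asset.

In the first scenario the robust value is $0$. Attaining it forces the investor to hold almost only the riskless asset during the first third. In the second scenario the robust value is at most $1/2$, which is the risk of holding the risky asset throughout. An investor who began with the riskless asset instead realizes the limiting distribution $\frac16\delta_2+\frac13\delta_0+\frac12\delta_{-1}$, whose risk is $2/3$.

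Two questions remain open. Theorems 4.1 and 4.2 concern lotteries over finitely many decisions. Their proofs do not cover portfolios, where diversification is available and may improve the rates in case (ii) of Theorem 2.1. Also, while Theorem 4.2 shows that the exponent $1/4$ in that case cannot be improved in general, we do not know whether the exponents $4/9$ and $2/5$ are attained by any risk measure.
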